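# Sharp Exponents of Statistical Robustness in Preference Robust Optimization with S-shaped Power Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Xu proved that, when utility is Lipschitz in the data, the law of the sample optimal value of a utility preference robust optimization (PRO) model is Lipschitz in the data distribution under the Kantorovich metric. The S-shaped power utilities of prospect theory violate this hypothesis. We determine how much of the conclusion survives when their parameters range over a box. Payoffs are assumed to be the sum of a Lipschitz term and a background risk whose conditional density satisfies a boundedness condition. Over this class of models we find the critical Hölder exponent, by an upper bound uniform in the sample size $N$ and a single model that matches it for every $N\ge3$. The exponent can be strictly smaller than the exponent of stability of the optimal value. When gains and losses have the same power, it depends on the loss aversion coefficient through the dimension of an extremal Cantor set. For the ambiguity set in Guo and Xu's example it equals $4/7$, although every member of that set has exponent at least $3/5$ and the optimal value is stable with exponent $5/8$.

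**Keywords.** PRO, quantitative statistical robustness, lower bound, prospect theory, loss aversion, Cantor set

## 1 Introduction

This paper concerns the maximin problem

$$\text{(PRO)}\qquad \vartheta(P):=\max_{x\in X}\min_{u\in\mathcal U}\ \mathbb E_P[u(f(x,\xi))],\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact, $\mathcal U$ is a set of increasing utility functions, and $\xi\in\mathbb R^k$ has law $P$. Replacing $P$ by the empirical measure of $N$ independent observations gives the estimator $\hat\vartheta_N$. Statistical robustness [3, 7, 9] asks whether the law of $\hat\vartheta_N$ changes little when the observations come from a nearby distribution $Q$.

Guo and Xu [5, Theorem 4.2] gave a quantitative answer in the Kantorovich metric $\mathsf d_K$. If $u(f(x,\cdot))$ is $L$-Lipschitz for all $x$ and $u$, then, under integrability conditions,

$$\mathsf d_K\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},\,Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big)\le L\,\mathsf d_K(P,Q).\tag{1.2}$$

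Their qualitative theory also covers the S-shaped utilities

$$u_{\alpha,\beta,\lambda}(t):=\begin{cases}t^\alpha,&t\ge0,\\-\lambda(-t)^\beta,&t<0,\end{cases}\tag{1.3}$$

which they use, with $\lambda=1$, in [5, Examples 3.1 and 4.1]. This is the specification of Tversky and Kahneman [14], in which $\lambda$ measures loss aversion. For $\alpha,\beta<1$ it has infinite slope at zero, so (1.2) does not apply.

Later robustness bounds in Fortet–Mourier metrics [6, 15] let the Lipschitz modulus grow in the tails, but still require it to be locally finite. Prashanth and Bhat [11, Lemma 5] prove stability of prospect-theoretic values for utilities with bounded derivatives. Two general tools do apply to (1.3). A Hölder estimate as in [4] gives the exponent $\gamma$, the smallest power occurring in $\mathcal U$. A bounded density improves the estimate for a fixed integrand, as in Avikainen [1] and Taguchi et al. [13]. Here it gives $|\vartheta(P)-\vartheta(Q)|\le C\,\mathsf d_K(P,Q)^{(1+\gamma)/2}$ for $Q$ near $P$.

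In the Lipschitz case the optimal value and the law of its estimator obey the same bound. One might therefore expect (1.2) to hold with exponent $(1+\gamma)/2$. We show that this is false in general, and we find the correct exponent. All our results assume a box of parameters in (1.3) and an additive background risk satisfying a density bound (Assumptions 2.1 and 2.2). There are three contributions.

- We identify the critical exponent
$$\kappa=1-\frac{1-\gamma}{2-\gamma\theta},$$
where $\theta\in[0,1]$ is given by (2.5). Every smaller exponent is valid for all models, uniformly in $N$ (Theorem 4.1). In one fixed model, every larger exponent fails for each $N\ge3$ (Theorem 4.2). For a single utility, the lower bound is also uniform in $N\ge2$ if the model may depend on $N$ and on the size of the perturbation (Theorem 4.3).

- We obtain a strict separation between stability and statistical robustness whenever $\theta>0$. The two notions were contrasted conceptually in [5, Remark 2.1]. Loss aversion alone can cause the separation, and an ambiguity set can have a smaller exponent than each of its members (Section 5).

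- We solve the packing problem that determines $\theta$. It asks how many well-separated points can carry an increasing function whose increments lie between $|t-t'|^a$ and $\lambda|t-t'|^a$. A symmetric Cantor set has the optimal growth exponent (Lemmas 3.2 and 4.1).

The packing problem resembles metric Ramsey problems [2], distortion estimates for snowflakes of the line [10], and dimension bounds for porous sets [12]. We are not aware of an earlier solution. Our proof borrows uncrossing from combinatorial optimization, see for example [8]. The replacement of one observation at a time follows [5, Lemma 4.1], and the covering step is a form of the maximal function argument in [13].

Section 2 defines the models and the exponent. Section 3 studies the effect of one observation. Section 4 proves the upper and lower bounds, and Section 5 evaluates them in examples.

## 2 Problem setup

All distributions have finite first moments. Thus $\mathsf d_K(P,Q)$ is the minimum of $\mathbb E\|\xi-\tilde\xi\|$ over couplings of $P$ and $Q$. We write $|E|$ for Lebesgue measure and $\#I$ for cardinality.

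**Assumption 2.1** *The set $\mathcal U$ consists of the functions (1.3) with*
$$\alpha\in[\alpha_-,\alpha_+]\subset(0,1),\qquad\beta\in[\beta_-,\beta_+]\subset(0,1),\qquad\lambda\in[\lambda_-,\lambda_+]\subset(0,\infty).$$
*Any of these intervals may be a single point.*

**Assumption 2.2** *We have $\xi=(\zeta,\eta)\in\mathbb R\times\mathbb R^{k-1}$ and $f(x,\xi)=\zeta+g(x,\eta)$, where*

*(a) $g$ is continuous, and $g(x,\cdot)$ is $L$-Lipschitz for every $x\in X$;*

*(b) under $P$, the variable $\zeta$ has a conditional density $\varphi(\cdot\,|\,\eta)$ with $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\varphi(\cdot\,|\,\eta)\le M$ almost surely.*

An independent standard normal $\zeta$ satisfies (b) with $M=2$. Fully invested portfolios with nondegenerate Gaussian returns are also covered: let $\zeta$ be the return of one asset and $\eta$ the excess returns of the others. No density is required of $Q$.

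The object of study is the modulus of statistical robustness

$$\omega_N(\delta):=\sup\Big\{\mathsf d_K\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big):\ \mathsf d_K(P,Q)\le\delta\Big\}.$$

Put
$$a:=\alpha_+,\qquad b:=\beta_-,\qquad\Lambda:=\lambda_+,\qquad\gamma:=\min\{\alpha_-,\beta_-\},\qquad u_*:=u_{a,b,\Lambda}.$$
On $[-1,1]$, the function $u_*$ is the pointwise minimum of $\mathcal U$. For $0<p<1$ define

$$R(p):=\frac{(1-2\sigma^{1/a})^a}{1-2\sigma},\qquad\text{where }\sigma=2^{-1/p}.\tag{2.4}$$

The derivative of $\ln R$ with respect to $\sigma\in(0,1/2)$ is
$$\frac2{1-2\sigma}-\frac{2\sigma^{1/a-1}}{1-2\sigma^{1/a}}>0.$$
Hence $R$ is an increasing bijection from $(0,1)$ onto $(1,\infty)$. Set

$$\theta:=\begin{cases}1,&b<a,\\R^{-1}(\Lambda),&b=a\text{ and }\Lambda>1,\\0,&\text{otherwise,}\end{cases}\qquad\quad\kappa(p):=\frac{1+\gamma-\gamma p}{2-\gamma p},\qquad\kappa:=\kappa(\theta).\tag{2.5}$$

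The function $\kappa(\cdot)$ is continuous and strictly decreasing on $[0,2]$, and $\kappa(0)=(1+\gamma)/2$.

Let $C_0:=1+\Lambda$, and let $\tau_r:=C_0r^{\gamma-1}$ for $0<r\le1$. Each $w\in\mathcal U$ has the following properties.

- **(W1)** $w$ is increasing, and $|w(s)-w(t)|\le C_0\max\{|s-t|^\gamma,|s-t|\}$.
- **(W2)** For each $r\in(0,1]$, $w$ is $\tau_r$-Lipschitz on $(-\infty,-r]$ and on $[r,\infty)$.
- **(W3)** $w(t)\ge w(0)+u_*(t)$ for $|t|\le1$.

In particular, (W1) gives $|w(s)-w(t)|\le\tau_r|s-t|$ whenever $|s-t|\ge r$.

For comparison with the main results we record a routine estimate, in the spirit of [1].

**Proposition 2.1 (Stability)** *Under Assumptions 2.1 and 2.2, if $\mathsf d_K(P,Q)\le\delta$ with $0<\delta\le1$, then*
$$|\vartheta(P)-\vartheta(Q)|\le C\delta^{(1+\gamma)/2},$$
*where $C$ depends only on $\mathcal U$, $L$ and $M$.*

**Proof.** By (W1) and (W2), every $u\in\mathcal U$ satisfies
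$$|u(t)-u(s)|\le\tau_r|t-s|+C_0r^\gamma\mathbf 1_{\{|s|\le2r\}}.$$
Take $s=f(x,\xi)$ and $t=f(x,\tilde\xi)$ for an optimal coupling. The expectation of the right side is at most $\tau_r(1+L)\delta+4MC_0r^{1+\gamma}$, uniformly in $x$ and $u$. Choose $r=\sqrt\delta$. ■

**Remark 2.1** *A fixed decision contributes one cusp to this estimate. When one observation moves, however, the sample optimal decision changes with it. As a function of that observation, $\hat\vartheta_N$ can therefore display the cusps of many decisions. The number $\theta$ measures how many.*

## 3 Sensitivity to a single observation

### 3.1 A packing inequality

The following calculus lemma is proved in the Appendix.

**Lemma 3.1** *If $0<p<1$, $A_1,A_2>0$ and $A_1^p+A_2^p=1$, then*
$$\frac{(1-A_1^{1/a}-A_2^{1/a})^a}{1-A_1-A_2}\ge R(p).$$

**Lemma 3.2** *Let $0<p<1$, $\lambda=R(p)$ and $d_1,\dots,d_{J-1}\ge0$. For each integer interval $I=\{i,\dots,j\}$ in $[J]:=\{1,\dots,J\}$, put*
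$$\ell_I:=\#I+\sum_{i\le l<j}d_l,\qquad S_I:=\lambda\,\#I+\sum_{i\le l<j}d_l^{\,a}.$$
*If $S_I\le\lambda\ell_I^{\,a}$ for every $I$, then $J\le(S_{[J]}/\lambda)^p$.*

**Proof.** Assume $J\ge2$. The vectors $d$ satisfying the constraints form a nonempty closed set on which $S_{[J]}$ is coercive. It suffices to treat a minimizer $d$ of $S_{[J]}$. Every $d_l$ is positive, since otherwise the constraint for $\{l,l+1\}$ would give $2\le2^a$. Call $I$ *tight* if $S_I=\lambda\ell_I^{\,a}$. Singletons are always tight.

*Step 1: tight intervals are nested or disjoint.* Suppose that tight intervals $I,I'$ intersect and neither contains the other. Then
$$\ell_I+\ell_{I'}=\ell_{I\cup I'}+\ell_{I\cap I'},\qquad S_I+S_{I'}=S_{I\cup I'}+S_{I\cap I'}.$$
Both $\ell_I$ and $\ell_{I'}$ lie strictly between $\ell_{I\cap I'}$ and $\ell_{I\cup I'}$. Strict concavity gives the contradiction
$$S_I+S_{I'}=\lambda(\ell_I^{\,a}+\ell_{I'}^{\,a})>\lambda(\ell_{I\cup I'}^{\,a}+\ell_{I\cap I'}^{\,a})\ge S_{I\cup I'}+S_{I\cap I'}.$$

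*Step 2: at least $J-1$ tight intervals are not singletons.* Write the constraints as
$$G_I(d):=S_I^{1/a}-\lambda^{1/a}\ell_I\le0.$$
Each $G_I$ is smooth and concave on the positive orthant, because $y\mapsto(\sum_ly_l^a)^{1/a}$ is concave there.

If the claim fails, some nonzero $v\in\mathbb R^{J-1}$ is orthogonal to $\nabla G_I(d)$ for every tight $I$. Concavity gives $G_I(d\pm sv)\le0$ for these $I$ and all small $s>0$. The other constraints persist by continuity. Since $S_{[J]}$ is strictly concave, one of the feasible points $d\pm sv$ has a smaller value than $d$, a contradiction.

*Step 3: induction along a tree.* By Step 1, the tight intervals form a forest under inclusion, with $J$ leaves. Each internal node is partitioned by at least two children. Summing the number of children minus one over the internal nodes gives $J$ minus the number of roots. Step 2 therefore forces a single binary tree with root $[J]$.

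Let $I$ have children $I_1,I_2$, separated by the gap $d_l$, and put $A_m:=S_{I_m}/S_I$ for $m=1,2$. Tightness of all three intervals gives
$$d_l^{\,a}=\lambda\ell_I^{\,a}(1-A_1-A_2),\qquad d_l=\ell_I(1-A_1^{1/a}-A_2^{1/a}).$$
As $A_1+A_2<1$, there is $p'\in(0,1)$ with $A_1^{p'}+A_2^{p'}=1$. The two identities and Lemma 3.1 give $\lambda\ge R(p')$, so $p\ge p'$. Hence $S_I^p\ge S_{I_1}^p+S_{I_2}^p$. Induction from the leaves yields $S_{[J]}^p\ge J\lambda^p$. ■

### 3.2 The set of steep points

Call $H:\mathbb R\to\mathbb R$ an *envelope* if
$$H(z)=\max_{x\in X}w_x(z-t_x),$$
where each $w_x$ satisfies (W1)–(W3), each $t_x$ is real, and the maximum is attained for every $z$. An envelope satisfies (W1). Define the open set
$$B_r(H):=\{z:\ |H(z')-H(z)|>\tau_r|z'-z|\text{ for some }z'\}.$$
By (W1), the defining inequality forces $|z'-z|<r$. Consequently,

$$|H(z')-H(z)|\le\tau_r|z'-z|+C_0r^\gamma\mathbf 1_{B_r(H)}(z)\qquad\text{for all }z,z'.\tag{3.6}$$

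**Proposition 3.1** *Let Assumption 2.1 hold, and let $p>\theta$ or $p=1$. There is $C=C(\mathcal U,p)$ such that*
$$|B_r(H)\cap[j,j+1]|\le Cr^{1-\gamma p}$$
*for every envelope $H$, every $j\in\mathbb Z$ and every $r\in(0,1/2]$.*

**Proof.** Put $\varepsilon:=r^\gamma$ and $C_1:=4C_0$. Call $z$ *critical* if some maximizer $x$ at $z$ satisfies $|z-t_x|\le2r$.

*Step 1: comparison of critical points.* For such $z$ and $x$, and for $|z'-z|\le1$, properties (W1) and (W3) give
$$H(z')\ge w_x(z'-z)-2C_0\varepsilon\ge w_x(0)+u_*(z'-z)-2C_0\varepsilon\ge H(z)+u_*(z'-z)-C_1\varepsilon.$$
If $z<z'\le z+1$ are both critical, we may use this in both directions:

$$(z'-z)^a-C_1\varepsilon\le H(z')-H(z)\le\Lambda(z'-z)^b+C_1\varepsilon.\tag{3.7}$$

*Step 2: counting critical values.* We claim that the values of $H$ at the critical points of an interval $Z$ with $|Z|\le1$ can be covered by $C\varepsilon^{-p}$ intervals of length $\varepsilon$. For $p\ge1$ this follows from $|H(Z)|\le C_0$.

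Suppose $\theta<p<1$, so that $b\ge a$, and put $\lambda:=R(p)$. There are $\lambda_0<\lambda$ and $s_0\in(0,1]$ with
$$\Lambda s^b\le\lambda_0s^a\qquad\text{for }0\le s\le s_0.$$
Indeed, take $\lambda_0=\Lambda$ if $b=a$, and $\lambda_0=1$ if $b>a$. After subdividing $Z$, we may assume $|Z|\le s_0$.

Let $z_1<\dots<z_J$ be critical points in $Z$ with $H(z_{l+1})-H(z_l)\ge K\varepsilon$, where $K$ is chosen below. Put $d_l:=(z_{l+1}-z_l)\varepsilon^{-1/a}$. For $I=\{i,\dots,i'\}$ with $i<i'$, let
$$h:=\frac{H(z_{i'})-H(z_i)}\varepsilon\ge K(i'-i).$$
Apply the left inequality of (3.7) to consecutive points, and the right inequality to $z_i,z_{i'}$. In the notation of Lemma 3.2,
$$S_I\le h\Big(1+\frac{2\lambda+C_1}K\Big),\qquad h\Big(1-\frac{C_1}K\Big)\le\lambda_0\ell_I^{\,a}.$$
For large $K=K(\mathcal U,p)$ these imply $S_I\le\lambda\ell_I^{\,a}$. Since $h\le C_0/\varepsilon$, Lemma 3.2 gives $J\le C\varepsilon^{-p}$. Applying this to a maximal $K\varepsilon$-separated set of critical values proves the claim.

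*Step 3: covering.* Call $[z,z']$ *steep* if $H(z')-H(z)>\tau_r(z'-z)$. A steep interval has length less than $r$, and $H$ rises by at most $C_0\varepsilon$ on it. If $x$ is a maximizer at $z'$, then
$$H(z')-H(z)\le w_x(z'-t_x)-w_x(z-t_x).$$
Property (W2) now shows that $z'$ is critical.

Every point of $B_r(H)\cap[j,j+1]$ is an endpoint of a steep interval. The Vitali covering lemma gives disjoint steep intervals $[z_i,z_i']\subset[j-1,j+2]$ with
$$|B_r(H)\cap[j,j+1]|\le5\sum_i(z_i'-z_i)\le\frac5{\tau_r}\sum_i\big(H(z_i')-H(z_i)\big).$$
Their images under $H$ have disjoint interiors and lie within $C_0\varepsilon$ of the critical values of $[j-1,j+2]$. By Step 2, the last sum is at most $C\varepsilon^{1-p}$. Finally, $\varepsilon/\tau_r=r/C_0$. ■

## 4 Quantitative statistical robustness

### 4.1 Upper bound

**Theorem 4.1 (Upper bound)** *Let Assumptions 2.1 and 2.2 hold. For every $\kappa'<\kappa$ there is $C=C(\mathcal U,L,M,\kappa')$ such that*
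$$\omega_N(\delta)\le C\delta^{\kappa'}\qquad\text{for all }N\ge1\text{ and }0<\delta\le1.$$
*If $\theta=1$, the bound also holds with $\kappa'=\kappa$.*

**Proof.** Let $\mathsf d_K(P,Q)\le\delta$, and let $(\xi^i,\tilde\xi^i)$ be independent optimal couplings of $P$ and $Q$. Put
$$h_i(\cdot):=N\hat\vartheta_N(\tilde\xi^1,\dots,\tilde\xi^{i-1},\,\cdot\,,\xi^{i+1},\dots,\xi^N).$$
By telescoping, the distance between the two laws of $\hat\vartheta_N$ is at most

$$\frac1N\sum_{i=1}^N\mathbb E\,|h_i(\xi^i)-h_i(\tilde\xi^i)|.\tag{4.8}$$

Fix $i$, condition on the other pairs, and drop the index $i$. Then
$$h(\zeta,\eta)=\max_{x\in X}w_x(\zeta+g(x,\eta)),\qquad w_x(t):=\min_{u\in\mathcal U}\{c_x(u)+u(t)\},$$
where $c_x(u)$ is the total utility of the other observations. The extrema are attained by compactness. Properties (W1) and (W2) pass to $w_x$. So does (W3), because $w_x(0)=\min_uc_x(u)$. Thus $H_\eta:=h(\cdot,\eta)$ is an envelope.

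Put $\Delta:=|\zeta-\tilde\zeta|+L\|\eta-\tilde\eta\|$. Monotonicity gives $H_\eta(\zeta-\Delta)\le h(\tilde\xi)\le H_\eta(\zeta+\Delta)$. By (3.6),
$$|h(\xi)-h(\tilde\xi)|\le\tau_r\Delta+C_0r^\gamma\mathbf 1_{B_r(H_\eta)}(\zeta).$$
The set $\{(\zeta,\eta):\zeta\in B_r(H_\eta)\}$ is open, since $h$ is continuous. For $p\in(\theta,2]$ or $p=1$, Proposition 3.1 and Assumption 2.2(b) bound its $P$-probability by $CMr^{1-\gamma p}$. Also $\mathbb E\Delta\le(1+L)\delta$. Therefore (4.8) is at most
$$C\big(r^{\gamma-1}\delta+r^{1+\gamma-\gamma p}\big).$$
The choice $r=\frac12\delta^{1/(2-\gamma p)}$ gives $C\delta^{\kappa(p)}$. Take $p$ sufficiently close to $\theta$, or take $p=1$ if $\theta=1$. ■

### 4.2 Lower bound

Throughout this subsection Assumption 2.1 holds. In the two lemmas we fix $p$ with $p=0$ or $0<p<\theta$. We take $r$ sufficiently small in terms of $\mathcal U$ and $p$, and we put $\nu:=(\ln r)^{-2}$.

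The first lemma constructs a menu of trades. A trade $(t,c)$ gives up money $t$ in one state and earns roughly $c$ units of utility in another.

**Lemma 4.1** *There are constants $\mu\in(0,1)$, $\gamma_1\in(0,\gamma)$ and $C$ with the following property. For all small $r$ there is a finite set $T\subset[0,C\nu^2]^2$ with $\#T\ge r^{-\gamma p}$ whose distinct points $(t,c),(t',c')$ satisfy*

$$u_*(t-t')+c'-c\le-\mu|c'-c|,\tag{4.9}$$

$$|t'-t|^a\le|c'-c|,\qquad|c'-c|\ge r^{\gamma_1},\qquad|t'-t|>r.\tag{4.10}$$

**Proof.** For $p=0$ take $T=\{(0,0)\}$. Otherwise $b\le a$. Fix $p'\in(p,\theta)$, and put $\sigma:=2^{-1/p'}$, $\rho:=\sigma^{1/a}$ and $\lambda:=R(p')$. Then $\lambda(1-2\sigma)=(1-2\rho)^a$.

Let $T_0:=\{(0,0),(1,\lambda)\}$, and let $T_{m+1}$ be the union of the images of $T_m$ under
$$(t,c)\mapsto(\rho t,\sigma c)\qquad\text{and}\qquad(t,c)\mapsto\big(1-\rho+\rho t,\ \lambda(1-\sigma)+\sigma c\big).$$
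The set $T_m$ has $2^{m+1}$ points and contains $T_0$. Its second coordinates are separated by at least $(1-2\sigma)\sigma^m$. We claim that its points satisfy

$$(t'-t)^a\le c'-c\le\lambda(t'-t)^a\qquad\text{whenever }t<t'.\tag{4.11}$$

This holds in $T_0$, and each of the two maps preserves it. Consider points in different images, at horizontal distances $s,s'\in[0,\rho]$ from the middle gap. Then $t'-t=s+s'+1-2\rho$. Comparing each point with the adjacent end of the gap gives, by induction,
$$s^a+s'^a+(1-2\rho)^a\le c'-c\le\lambda(s^a+s'^a+1-2\sigma).$$
Subadditivity gives the lower bound in (4.11). For the upper bound, the function $(s+s'+1-2\rho)^a-s^a-s'^a$ decreases in each variable and equals $1-2\sigma$ at $s=s'=\rho$. This proves the claim.

Take the least $m$ with $2^m\ge r^{-\gamma p}$. Let $T$ be the image of $T_m$ under
$$(t,c)\mapsto\Big(\nu^{2/a}t,\ \frac{\nu^2c}{1-\mu}\Big).$$
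For points of $T$ with $t<t'$ we obtain
$$(t'-t)^a\le(1-\mu)(c'-c),\qquad(1+\mu)(c'-c)\le\frac{1+\mu}{1-\mu}\lambda(t'-t)^a\le\Lambda(t'-t)^b.$$
If $b=a$, the last inequality holds for a small fixed $\mu$, because $\lambda<\Lambda$. If $b<a$, it holds with $\mu=1/2$ for small $r$, because $t'-t\le\nu^{2/a}$. These bounds give (4.9) for both orders of the points, and the first part of (4.10).

Fix $\gamma_1\in(\gamma p/p',\gamma)$. For small $r$,
$$|c'-c|\ge(1-2\sigma)\sigma\nu^2r^{\gamma p/p'}\ge r^{\gamma_1}.$$
Then $\Lambda|t'-t|^b\ge r^{\gamma_1}$. Since $\gamma_1<b$, this gives $|t'-t|>r$ for small $r$. ■

The next lemma makes the cusps of all these trades visible in the optimal value. If $u_*$ has a cusp of order $\gamma$, two observations suffice. Otherwise a third observation makes the steepest utility the worst case very close to each cusp, while flatter utilities govern the comparison between trades.

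**Lemma 4.2** *For all small $r$ there are a finite set $X_r\subset[-1,1]^3$ and Borel sets $E_1,E_2,E_3\subset[-2,2]$ with*
$$|E_1|=r^{1-\gamma p},\qquad|E_2|,|E_3|\ge\nu^3/3,$$
*for which the function*
$$V(z):=\max_{x\in X_r}\min_{u\in\mathcal U}\sum_{i=1}^3u(z_i+x_i)$$
*satisfies, for every $z\in E_1\times E_2\times E_3$,*

$$V(z_1+3r,z_2,z_3)-V(z)\ge\min\{1,\Lambda\}\,r^\gamma.\tag{4.12}$$

*For these $z$, all outcomes $z_i+x_i$ are at least $-1$. If $\gamma\in\{a,b\}$, then $x_3=0$ throughout $X_r$.*

**Proof.** Take $T$ from Lemma 4.1. The intervals $[t-2r,t-r]$, for $(t,c)\in T$, are disjoint. Let $E_1$ be a Borel subset of their union with measure $r^{1-\gamma p}$. Put
$$E_2:=[-\tfrac12,-\tfrac12+\nu^2],\qquad D:=u_*'(-\tfrac12),\qquad\psi(s):=u_*(z_2+s/D).$$
All arguments of $\psi$ below are $O(\nu^2)$. On that range, $|\psi'-1|\le\nu$ for $z_2\in E_2$ and small $r$. The asserted ranges of $X_r$, of the $E_i$ and of the outcomes follow directly from the definitions in each case.

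Fix $z$, and let $(t,c)\in T$ be the point with $z_1\in[t-2r,t-r]$.

*Case 1: $\gamma\in\{a,b\}$.* Let
$$X_r:=\{(-t',c'/D,0):(t',c')\in T\},\qquad E_3:=[-1,0].$$
All outcomes lie in $[-1,1]$, so $u_*$ is a worst-case utility. Let $V_0$ be the value of the decision $(t,c)$ at $(t,z_2,z_3)$. By (4.9) and (4.10), any other decision has value at most
$$V_0+u_*(t-t')+\psi(c')-\psi(c)\le V_0-(\mu-\nu)r^{\gamma_1}\le V_0-r^\gamma$$
at that point. Monotonicity in $z_1$ now gives
$$V(z)\le V_0-\min\{\Lambda r^b,r^\gamma\},\qquad V(z_1+3r,z_2,z_3)\ge V_0+r^a.$$
These imply (4.12).

*Case 2: $\gamma\notin\{a,b\}$.* Then $\gamma=\alpha_-<a$. Fix $\gamma_2\in(\gamma_1,\gamma)$ and put
$$q:=r^{\gamma_2},\qquad\pi:=a-2\nu,\qquad Y:=(3q/\nu)\mathbb Z\cap[0,\nu^2].$$
Define
$$X_r:=\Big\{\Big(-t',\frac{c'-\pi y'}D,y'\Big):(t',c')\in T,\ y'\in Y\Big\},\qquad E_3:=\bigcup_{y\in Y}[1-y+q,\ 1-y+2q].$$
The union is disjoint, so $|E_3|=q\,\#Y\ge\nu^3/3$.

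Write $z_3=1-y+e$ with $y\in Y$ and $e\in[q,2q]$. At $(t,z_2,z_3)$, the decision $(t,c,y)$ has value
$$V_0=\psi(c-\pi y)+(1+e)^\gamma.$$
We show that it is optimal there. Consider another decision $(t',c',y')$, and put $\Delta c:=c'-c$, $\Delta y:=y'-y$ and $e':=e+\Delta y$. Evaluate it with $u=u_{\alpha,b,\Lambda}$, where $\alpha=a$ if $e'\le0$ and $\alpha=a-4\nu$ otherwise. This utility belongs to $\mathcal U$ for small $r$.

Since $r^{-4\nu}\to1$, (4.10) bounds the first term by
$$u(t-t')\le u_*(t-t')+\tfrac\mu4|\Delta c|.$$
The second term satisfies
$$\psi(c'-\pi y')\le\psi(c-\pi y)+\Delta c-\pi\Delta y+\nu|\Delta c|+\nu|\Delta y|.$$
By concavity, the third term satisfies
$$(1+e')^\alpha\le1+\alpha e'=1+\pi e'-2\nu|e'|\le1+\pi\Delta y-2\nu|\Delta y|+e.$$
Add the three bounds, and use (4.9) and $\nu\le\mu/4$. The value of the other decision is at most
$$V_0-\tfrac\mu2|\Delta c|-\nu|\Delta y|+2q.$$
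If $\Delta y\ne0$, then $\nu|\Delta y|\ge3q$. Otherwise $\frac\mu2|\Delta c|\ge\frac\mu2r^{\gamma_1}\ge3q$ for small $r$. This proves optimality, and hence $V(z)\le V(t,z_2,z_3)=V_0$.

After the shift, the first outcome of $(t,c,y)$ is at least $r$. Therefore
$$V(z_1+3r,z_2,z_3)\ge\psi(c-\pi y)+\min_{\gamma\le\alpha\le a}\{r^\alpha+(1+e)^\alpha\}.$$
The derivative in $\alpha$ of the expression in braces is at least $q/2-r^\gamma\ln(1/r)$, which is positive for small $r$. The minimum is thus attained at $\alpha=\gamma$, and the right side equals $V_0+r^\gamma$. ■

We now combine the menus at all scales into one model.

**Theorem 4.2 (Lower bound)** *For every $\mathcal U$ satisfying Assumption 2.1, there is a model $(X,g,P)$ satisfying Assumption 2.2, with $X\subset[0,1]$ compact, $k=2$ and $L=M=2$, such that*
$$\lim_{\delta\downarrow0}\frac{\ln\omega_N(\delta)}{\ln\delta}=\kappa\qquad\text{for every }N\ge3.$$

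**Proof.** Choose $p_i\in(0,\theta)$ with $p_i\to\theta$. If $\theta=0$, take all $p_i=0$. Consider the pairs $(i,j)$ of positive integers for which Lemma 4.2 applies with $p=p_i$ and $r=2^{-j}$. List them in order of nondecreasing $i+j$. The position $l$ of $(i,j)$ is then at most $(i+j)^2$. Assign to this pair the three states $3l-2$, $3l-1$ and $3l$.

The product of the corresponding finite sets $X_r$ is homeomorphic to a compact set $X\subset[0,1]$. For $x\in X$ and a positive integer $m$, let $g(x,m)$ be the coordinate assigned to state $m$. Put $g(x,m)=0$ for integers $m\le0$, and interpolate linearly in the second argument. Then $g$ is continuous, and $2$-Lipschitz in that argument. Under $P$, let $\zeta$ be standard normal and independent of $\eta$, with $P(\eta=m)$ proportional to $(m+1)^{-3}$ for $m=0,1,\dots$

Fix $N\ge3$ and $i$, let $j$ be large, and put $r=2^{-j}$. Obtain $\tilde\xi$ from $\xi$ by adding $3r$ to $\zeta$ when $\eta=3l-2$ and $\zeta\in E_1$. The law $Q$ of $\tilde\xi$ satisfies

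$$\mathsf d_K(P,Q)\le3r|E_1|=3r^{2-\gamma p_i}.\tag{4.13}$$

Apply this transformation to each observation. It never decreases $\hat\vartheta_N$.

Consider the following event. The first three observations have states $3l-2,3l-1,3l$, and their background risks lie in $E_1,E_2,E_3$ respectively. All other observations have state $0$ and background risk in $[-1,0]$. This event has probability at least
$$c_N(i+j)^{-18}|E_1||E_2||E_3|=r^{1-\gamma p_i+o(1)}\qquad(j\to\infty),$$
where $c_N>0$.

On this event every loss lies in $[-1,0]$, so $(b,\Lambda)$ are worst-case loss parameters for every decision. Consequently,
$$N\hat\vartheta_N=V(\zeta^1,\zeta^2,\zeta^3)+\sum_{m=4}^Nu_*(\zeta^m),$$
and the same formula holds after the transformation. By (4.12), $\hat\vartheta_N$ increases by at least $\min\{1,\Lambda\}r^\gamma/N$.

The Kantorovich distance between two laws on $\mathbb R$ is at least the difference of their means. Together with (4.13), this gives
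$$\omega_N\big(3r^{2-\gamma p_i}\big)\ge r^{1+\gamma-\gamma p_i+o(1)}.$$
Since $\omega_N$ is nondecreasing and $r$ runs through a geometric sequence,
$$\limsup_{\delta\downarrow0}\frac{\ln\omega_N(\delta)}{\ln\delta}\le\kappa(p_i).$$
Let $i\to\infty$. Theorem 4.1 supplies the matching lower limit. ■

### 4.3 A special case: one utility and large samples

The constants in the last proof depend on $N$. For a single utility this dependence disappears if the number of decision variables may grow with $N$.

**Theorem 4.3** *Let $\mathcal U$ be a singleton satisfying Assumption 2.1, and let $\kappa'>\kappa$. There is $\delta_0>0$ with the following property. For every $N\ge2$ and $0<\delta\le\delta_0$, there is a model with $f(x,\xi)=\zeta+x^\top\eta$ and finite $X\subset\mathbb R^{2N}$ that satisfies Assumption 2.2 with $L=1$ and $M=2$, and has*
$$\omega_N(\delta)\ge\delta^{\kappa'}.$$

**Proof.** Choose $p$ as in Section 4.2 with $\kappa(p)<\kappa'$, and define $r$ by $3r^{2-\gamma p}=\delta$. Here $\gamma\in\{a,b\}$, so we may regard $X_r$ as a subset of $[-1,1]^2$. The third term of $V$ is an additive constant, and (4.12) holds without it.

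Let $X:=(2N)^{-1/2}(X_r)^N$, which lies in the unit ball. Let $\eta$ be uniform on the $2N$ coordinate vectors multiplied by $\sqrt{2N}$, and let $\zeta$ be an independent standard normal variable. The states form $N$ pairs. The sample problem separates as
$$N\hat\vartheta_N=\sum_{m=1}^NV_m,$$
where $V_m$ is the maximum over $X_r$ of the total utility of the observations in pair $m$.

Define $Q$ by adding $3r$ to $\zeta$ when $\zeta\in E_1$ and $\eta$ is the first state of a pair. Then $\mathsf d_K(P,Q)\le\delta$, and no $V_m$ decreases. A given pair receives exactly one observation in each of its two states with probability
$$N(N-1)(2N)^{-2}(1-1/N)^{N-2}=\tfrac14(1-1/N)^{N-1}\ge\tfrac1{12}.$$
By (4.12), the mean of each $V_m$ increases by at least $c|E_1||E_2|r^\gamma$, where $c>0$ does not depend on $N$ or $r$. The same bound holds for the mean of $\hat\vartheta_N$. It equals $\delta^{\kappa(p)+o(1)}$ as $\delta\downarrow0$, uniformly in $N$. ■

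## 5 Examples

**Example 5.1 (Loss aversion)** *For a single utility $u_{\alpha,\beta,\lambda}$, formula (2.5) gives the following exponents.*

| Parameters | $\kappa$ |
|---|---|
| $\alpha<\beta$, or $\alpha=\beta$ and $\lambda\le1$ | $(1+\alpha)/2$ |
| $\alpha=\beta$ and $\lambda>1$ | $1-\dfrac{1-\alpha}{2-\alpha R^{-1}(\lambda)}$ |
| $\alpha>\beta$ | $1/(2-\beta)$ |

*When $\alpha=\beta$, the exponent decreases strictly from $(1+\alpha)/2$ to $1/(2-\alpha)$ as $\lambda$ increases from $1$ to $\infty$. The Hölder exponent and tail growth of the utility stay the same, as does the exponent in Proposition 2.1. The estimates $\alpha=\beta=0.88$ and $\lambda=2.25$ of [14] give $\theta\approx0.858$ and $\kappa\approx0.904$, against $0.94$ for stability.*

**Example 5.2 (Preference ambiguity)** *The ambiguity set in [5, Example 3.1] has $\alpha\in[1/4,1/2]$, $\beta\in[1/3,1/2]$ and $\lambda=1$. Thus $\gamma=1/4$, $\theta=1$ and $\kappa=4/7$. Proposition 2.1 gives stability with exponent $5/8$. By the table, each member of the set, taken alone, has exponent at least $3/5$. The worst case over preferences therefore has a strictly smaller exponent than any one of those preferences.*

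**Remark 5.1** *The exponent $\kappa$ is a worst case over Assumption 2.2, and particular payoffs may do better. The perturbed laws in our lower bounds have uniformly bounded conditional densities, so the loss does not come from atoms in the background risk. The constructions do use nonconvex menus of decisions. We have not determined the exponent for linear payoffs on a convex feasible set, nor whether Theorem 4.1 holds at $\kappa'=\kappa$ when $\theta<1$.*

## Appendix

**Proof of Lemma 3.1.** Assume $A_1\le A_2$. Put $y:=A_1^p\le1/2$, $\bar y:=1-y$ and $s:=1/p>1$. With $\Gamma_t(y):=1-y^t-\bar y^{\,t}$, the ratio in the lemma is $\Gamma_{s/a}(y)^a/\Gamma_s(y)$. At $y=1/2$ it equals $R(p)$. It suffices to show that it decreases on $(0,1/2)$.

Its logarithmic derivative in $y$ is $s\,[F(s/a-1)-F(s-1)]$, where, for $q>0$,
$$F(q):=\frac{\bar y^{\,q}-y^q}{\Gamma_{q+1}(y)}=\frac{1-m(q)}{y+\bar y\,m(q)},\qquad m(q):=\frac{1-\bar y^{\,q}}{1-y^q}\in(0,1).$$
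The function $\chi(z):=z/(\exp z-1)$ is strictly decreasing for $z>0$. Since $y<\bar y$,
$$q\,\frac{d}{dq}\ln m(q)=\chi\big(q\ln(1/\bar y)\big)-\chi\big(q\ln(1/y)\big)>0.$$
Thus $m$ increases and $F$ decreases. As $s/a>s$, the logarithmic derivative is negative. ■
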